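# On Outdegrees and the Fisher Information Integral of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the structure of a discrete Bayesian network affects its Fisher information integral, the constant term in refined model selection criteria. Zou and Roos conjectured that the outdegrees are decisive, and their simulations ranked star-like networks as the least complex. We prove that the outdegrees do govern the integral, but in the opposite direction. For all networks with a fixed common alphabet and bounded indegree, its logarithm falls short of an explicit function of the indegrees by an amount of order $\sum_v\ln(1+\mathrm{outdegree}(v))$. Our main result is a closed form for networks with a large common indegree $k$ and small overlaps between parent sets. Its error per node is exponentially small in $k$, and it applies to large random networks. The same formula gives the normalized maximum likelihood (NML) complexity above a sample size that does not depend on the number of nodes. We also show that among $k$-trees, the star has the largest NML complexity at every sample size.

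**Keywords** Bayesian Networks, Fisher Information Integral, Outdegree, NML, Model Selection.

## §1 Introduction

Two Bayesian networks with equally many parameters need not be equally complex. The minimum description length principle measures the complexity of a structure $G$ by $\ln C_n^G$, where $C_n^G$ is the sum of the maximized likelihoods over all data sets of size $n$.[8] Under regularity conditions,[4] a model with $d$ parameters has complexity $\frac d2\ln\frac n{2\pi}+\ln\mathrm{FII}(G)+o(1)$. Here

$$\mathrm{FII}(G)=\int\sqrt{\det I(\theta)}\,d\theta$$

is the *Fisher information integral*, which also normalizes the Jeffreys prior. To this order, it contains everything that distinguishes networks of the same dimension.

The integrand was derived by Kontkanen *et al.*[2], who also showed that it is hard to evaluate. Rodríguez[5] computed the integral for several special binary networks and gave general bounds. Jacquet and Szpankowski[1] studied the corresponding constant for Markov sources. Practical criteria, such as the factorized and quotient NML of Silander *et al.*[10, 11], avoid the integral altogether.

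Zou and Roos[14] estimated the integral with the Monte Carlo method of Roos[7]. They found large differences between networks of equal dimension, with the smallest values for star-like structures. This led them to conjecture that the outdegree distribution is a key factor. To our knowledge, no form of the conjecture has been proved.

In this paper, we first show that for a fixed alphabet and bounded indegree, the structural part of $\ln\mathrm{FII}$ is of order $-\sum_v\ln(1+\mathrm{out}(v))$, where $\mathrm{out}(v)$ is the outdegree. Large stars are therefore *more* complex than chains.

Our main contribution is a sharp version of this law. Consider $l$ nodes with $r$ values each, where $r$ is fixed. Suppose that every non-root node has $k$ parents, that $k$ is large, and that any two nodes share only a small fraction of their parents. If the network has no triangles, the result reads

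$$\ln\mathrm{FII}(G)=U(G)-\frac{r-1}{2}\sum_{v\text{ non-root}}\ln\Big(1+\frac{r-1}{r+2}\,\mathrm{out}(v)\Big)-\sum_{v\text{ root}}\Lambda_v+O(l\,r^{-k/8}).\tag{1}$$

Here $U(G)$ is an explicit function of the indegrees, and each root term $\Lambda_v$ is an explicit function of the root's outdegree. Thus the error per node vanishes even though each non-root node carries $(r-1)r^k$ parameters. The full theorem also covers triangles, exceptional nodes and finite samples. We close by comparing stars with chains and revisiting the published estimates.

## §2 The Deficit of a Network

In this section, we split off the part of the complexity that is determined by the indegrees. Constants implied by $O(\cdot)$ depend only on $r$ unless stated otherwise.

### 2.1 The Fisher Information Integral

Let $G$ have nodes $1,\dots,l$ in topological order, all with alphabet $\mathcal X=\{0,\dots,r-1\}$, $r\ge2$. Node $v$ has parents $\mathrm{pa}(v)$, children $\mathrm{ch}(v)$, $q_v=r^{|\mathrm{pa}(v)|}$ parent configurations and $d_v=(r-1)q_v$ parameters. Its conditional probability table has one row $\theta_{vj}$ for each configuration $j$.

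We write $\langle f\rangle$ for the uniform average of $f$, and $\|f\|^2=\langle f^2\rangle$. The average over only the coordinates outside a set $B$ is $\langle f\mid x_B\rangle$. Densities are taken with respect to the uniform distribution. Thus a row has density $t_{vj}=r\theta_{vj}$, and a set of nodes $A$ has density $p_A(x)=r^{|A|}P_\theta(X_A=x)$. The functional

$$D(p)=-\langle\ln p\rangle=\langle p-1-\ln p\rangle$$

is convex and nonnegative on densities.

The Fisher information is block diagonal, and[2]

$$\sqrt{\det I(\theta)}=\prod_{v,j}P_\theta(X_{\mathrm{pa}(v)}=j)^{(r-1)/2}\prod_x\theta_{vj}(x)^{-1/2}.$$

Let $\mu$ be the prior under which the rows are independent and $\mathrm{Dir}(\frac12,\dots,\frac12)$. The normalizing constant of this Dirichlet distribution is $V=\pi^{r/2}/\Gamma(r/2)$. Then

$$\ln\mathrm{FII}(G)=U(G)-\Delta(G),\qquad\Delta(G)=-\ln\mathbb E_\mu e^{-\Phi}\ge0,\tag{2}$$

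where

$$U(G)=\sum_v\Big(q_v\ln V-\frac{d_v}2\ln q_v\Big),\qquad\Phi=\sum_v\frac{d_v}2D(p_{\mathrm{pa}(v)}).$$

We call $\Delta(G)$ the *deficit*. Among networks with the same indegrees, a smaller deficit means a more complex model.

### 2.2 Finite Samples

Let $\hat P$ denote a maximized likelihood, and let $R_m$ be the NML normalizer for $m$ observations of a single variable, with $R_0=1$. Szpankowski[13] showed that for $m\geq1$,

$$\ln R_m=\ln V+\frac{r-1}2\ln\frac m{2\pi}+O(m^{-1/2}).\tag{3}$$

The Krichevsky–Trofimov mixture[3] gives a sequence with letter counts $m_x$ the probability $\mathrm{KT}=\prod_x\Gamma(m_x+\frac12)/(V\,\Gamma(m+\frac r2))$. The numbers $\Gamma(m+\frac12)e^m/m^m$ increase to $\sqrt{2\pi}$, because $\ln(m+\frac12)\ge\int_m^{m+1}\ln y\,dy$. Applying this to each count gives $\hat P/\mathrm{KT}\ge V(2\pi)^{-r/2}\Gamma(m+\frac r2)e^mm^{-m}$. By Stirling's formula, for all $m\ge0$,

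$$\ln\frac{\hat P}{\mathrm{KT}}\ge\ln V+\frac{r-1}2\ln\frac{m+1}{2\pi}-O\Big(\frac1{m+1}\Big).\tag{4}$$

Write $\theta(f)=\sum_x\theta(x)f(x)$, and let $f,f'$ have zero average. Under $\mu$, a row satisfies $\mathbb E\,\theta(f)\theta(f')=\sigma^2\langle ff'\rangle$, where $\sigma^2=2/(r+2)$. By (3) and (4), the NML and KT distributions are within $O(m^{-1/2})$ in total variation. Both are symmetric in the letters. Hence, under NML, the empirical distribution $\hat\theta$ satisfies

$$\mathbb E\,\hat\theta(f)=0,\qquad\mathbb E\,\hat\theta(f)\hat\theta(f')=\sigma_m^2\langle ff'\rangle,\qquad\sigma_m^2=\sigma^2+O(m^{-1/2}).\tag{5}$$

Let $\nu$ be the factorized NML distribution.[11] It generates the data one column at a time. In column $v$, the $n_{vj}$ entries with parent configuration $j$ follow the one-variable NML distribution, independently for different $j$. Denote the empirical density of the columns $\mathrm{pa}(v)$ by $\hat p_v$, and put

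$$F_n=\frac d2\ln\frac n{2\pi}+U(G).$$

**Lemma 2.1**

There is a constant $a_0=a_0(r)$ such that the following hold.

a) We have $C_n^G\ge e^{F_n}\,\mathbb E_\mu e^{-\Phi-\Psi_n}$, where
$$\Psi_n=a_0\sum_{v,j}\min\Big\{1,\frac{q_v}{n\,p_{\mathrm{pa}(v)}(j)}\Big\}.$$

b) Let $n\ge q\ge\max_vq_v$, $\tau=a_0\sqrt{q/n}$ and $\tilde p_v=1+\frac{1+\tau}{1+2\tau}(\hat p_v-1)$. Then
$$C_n^G\le e^{F_n+d\tau}\,\mathbb E_\nu\exp\Big(-\sum_v\frac{d_v}2D(\tilde p_v)\Big).$$

**Proof** For part (a), draw $\theta$ from $\mu$ and then the data from $P_\theta$. The number $C_n^G$ is the expected product of the ratios $\hat P/\mathrm{KT}$ over all pairs $(v,j)$. Apply Jensen's inequality given $\theta$, and then (4). A binomial count $N$ with parameters $n,P$ satisfies $\mathbb E(N+1)^{-1}\le\min\{1,1/(nP)\}$, and therefore also $\mathbb E\ln(N+1)\ge\ln(nP)$. Summing over $(v,j)$ gives the claim.

For part (b), the definition of $\nu$ gives $C_n^G=\mathbb E_\nu\prod_{v,j}R_{n_{vj}}$. If $a_0$ is large enough, (3) implies
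$$R_m\le V\Big(\frac{m+a_0\sqrt{m+1}}{2\pi}\Big)^{(r-1)/2}\qquad(m\ge0).$$
Let $m=n_{vj}$ and $\bar m=n/q_v\ge1$. Since $\sqrt{m+1}\le(m+\bar m)/\sqrt{\bar m}$, we have
$$m+a_0\sqrt{m+1}\le m+\tau(m+\bar m)=\bar m(1+2\tau)\tilde p_v(j).$$
Taking the product over $(v,j)$ completes the proof. ■

## §3 Outdegrees in Arbitrary Networks

In this section, we make no assumption on the graph. Define the weighted outdegree $\omega_v=\sum_{i\in\mathrm{ch}(v)}q_i/q_v$. It equals $\mathrm{out}(v)$ when $v$ and its children have the same indegree.

**Theorem 3.1**

a) Every network satisfies
$$\frac{r-1}8\sum_v\ln\Big(1+\frac{\omega_v}{18}\Big)\le\Delta(G)\le\sum_vd_v\ln(1+\omega_v).$$

b) If all indegrees are at most $k$, then $\Delta(G)=\Theta\big(\sum_v\ln(1+\mathrm{out}(v))\big)$, with constants depending only on $r$ and $k$.

c) The $k$th order Markov chain satisfies $\Delta(G)\ge\frac{r-1}8\ln(\frac{19}{18})\,r^{k-1}(l-k-1)$.

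By part (b), a star has deficit $\Theta(\ln l)$, whereas a chain has deficit $\Theta(l)$. In particular, the equality of their volumes stated in a recent preprint[6] cannot hold for large $l$. Part (c) shows that (1) needs a restriction on the graph, since the outdegrees of a Markov chain are at most $k$.

The proof rests on two estimates for a single table.

**Lemma 3.2**

Let $t_1,\dots,t_m$ be independent rows drawn from $\mu$, let $\lambda$ be a probability vector, and let $w=(r-1)m\omega\ge0$. Then

a) $\mathbb E\exp\big(-\frac w2\sum_j\lambda_jD(t_j)\big)\ge(1+\omega)^{-(r-1)m}$;

b) $\mathbb E\exp\big(-\frac w2D(\sum_j\lambda_jt_j)\big)\le(1+\omega/18)^{-(r-1)/8}$.

**Proof** For part (a), the Dirichlet integral gives

$$\psi(w):=-\ln\mathbb Ee^{-wD(t_1)/2}=\ln\frac{V\,\Gamma(ra)}{r^{w/2}\,\Gamma(a)^r},\qquad a=\frac{r+w}{2r}.\tag{6}$$

Since $(\ln\Gamma)''(y)=\sum_{i\ge0}(y+i)^{-2}\le y^{-1}+y^{-2}$,
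$$\psi'(w)=\frac12\int_a^{ra}\Big((\ln\Gamma)''(y)-\frac1y\Big)dy\le\frac{r-1}{r+w}.$$
Hence $\psi(w)\le(r-1)\ln(1+w/r)$. By concavity of the logarithm, $\sum_j\psi(w\lambda_j)\le(r-1)m\ln(1+\omega)$.

For part (b), let $p=\sum_j\lambda_jt_j$ and choose $\lfloor r/2\rfloor$ disjoint pairs of letters. Let $\bar p$ be obtained by averaging $p$ within each pair. On a pair, $p$ takes the values $\bar p(1\pm y)$, so
$$D(p)=D(\bar p)-\frac1r\sum_{\text{pairs}}\ln(1-y^2)\ge\frac1r\sum_{\text{pairs}}y^2.$$

Condition on the total mass of each pair in each row. The proportions within the pairs are independent $\mathrm{Beta}(\frac12,\frac12)$ variables. Thus the variables $y$ are independent, and each has the form $\sum_j\lambda_j'\cos\varphi_j$, with a probability vector $\lambda'$ and independent uniform angles. If $g$ is standard normal and $J_0$ is the Bessel function, then

$$\mathbb Ee^{-wy^2/(2r)}=\mathbb E\prod_jJ_0\big(\sqrt{w/r}\,\lambda_j'g\big).\tag{7}$$

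We have $|J_0(x)|\le(1+x^2)^{-1/4}$. For $|x|\le1$ this follows from $0\le J_0(x)\le1-x^2/4+x^4/64\le e^{-x^2/4}$. For $|x|\ge1$ it follows from the classical bound $J_0(x)^2\le2/(\pi|x|)$.[12]

Since $\sum_j\lambda_j'^2\ge1/m$, expression (7) is at most $\mathbb E(1+ug^2)^{-1/4}$, where $u=w/(rm)\ge\omega/2$. Now $\mathbb E|g|^{-1/2}=2^{-1/4}\Gamma(\frac14)/\sqrt\pi<\sqrt3$. The reverse Minkowski inequality for the exponent $-\frac14$ gives
$$\big(\mathbb E(1+ug^2)^{-1/4}\big)^{-4}\ge1+u\big(\mathbb E|g|^{-1/2}\big)^{-4}\ge1+\frac\omega{18}.$$
Multiplying over the $\lfloor r/2\rfloor\ge(r-1)/2$ pairs proves part (b). ■

**Proof of Theorem 3.1** Factor each density $p_{\mathrm{pa}(i)}$ into conditional densities, in topological order. Collecting the factors that belong to node $v$ gives $\Phi=\sum_v\Phi_v$, where

$$\Phi_v=\sum_{i\in\mathrm{ch}(v)}\frac{d_i}2\Big\langle D\Big(\sum_j\lambda^{i,x}_jt_{vj}\Big)\Big\rangle_x.\tag{8}$$

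The average is over the configurations $x$ of those parents of $i$ that precede $v$, and $\lambda_j^{i,x}=P_\theta(X_{\mathrm{pa}(v)}=j\mid x)$. These weights depend only on the tables of nodes before $v$.

Let $w=\sum_{i\in\mathrm{ch}(v)}d_i=d_v\omega_v$. If $w=0$, then $\Phi_v=0$. Otherwise put $\lambda=\sum_i(d_i/w)\langle\lambda^{i,x}\rangle_x$. Convexity gives
$$\frac w2D\Big(\sum_j\lambda_jt_{vj}\Big)\le\Phi_v\le\frac w2\sum_j\lambda_jD(t_{vj}).$$
Lemma 3.2 therefore bounds the conditional expectation of $e^{-\Phi_v}$ from both sides, whatever the earlier tables are. Integrating out the tables from last to first proves part (a).

Part (b) follows from $r^{-k}\mathrm{out}(v)\le\omega_v\le r^k\mathrm{out}(v)$.

For part (c), let $k<v<l$ and keep only the child $i=v+1$ in (8). Its $r^{k-1}$ configurations $x$ involve disjoint groups of $r$ rows. Lemma 3.2(b) applies to each group with $m=r$ and $\omega=1$. ■

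## §4 A Closed Form for Large Indegree

In this section, we determine the deficit up to a vanishing error per node when the parent sets are large and overlap little.

### 4.1 The Formula

Let all indegrees be at most $k$, and put $q=r^k$ and $\gamma=(r-1)/(r+2)$. Given $\delta>0$, choose any collection of nodes that have exactly $k$ parents, no two of which share more than $\delta k$ parents. Call these nodes *regular*. Nodes that are neither regular nor roots are *exceptional*, and $b$ denotes their number.

For a nonempty set of nodes $S$, let $o(S)$ be the number of regular nodes whose parents include all of $S$. When $b=0$, we have $o(\{v\})=\mathrm{out}(v)$. Define $\Lambda(G)=\sum_v\Lambda_v$, where

$$\Lambda_v=\begin{cases}\displaystyle\frac12\sum_{S\subseteq\mathrm{pa}(v)}(r-1)^{|S|+1}\ln\big(1+\gamma\,o(S\cup\{v\})\big)&\text{if $v$ is regular,}\\[3mm]\displaystyle\ln V+\frac{r-1}2\ln\frac{(r-1)\,q\,o(\{v\})}{4\pi}&\text{if $v$ is a root and }o(\{v\})\ge1,\\[2mm]0&\text{otherwise.}\end{cases}\tag{9}$$

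**Theorem 4.1**

For every $r\ge2$ there are constants $\delta>0$, $k_0$ and $C$ such that the following hold for all $k\ge k_0$ and all networks as above.

a) The Fisher information integral satisfies
$$\big|\ln\mathrm{FII}(G)-U(G)+\Lambda(G)\big|\le C\big(lq^{-1/8}+bq^2\big).$$

b) For every $n\ge q$, the NML normalizer satisfies
$$\Big|\ln C_n^G-\frac d2\ln\frac n{2\pi}-U(G)+\Lambda(G)\Big|\le C\Big(lq^{-1/8}+bq^2+\frac{lq^{3/2}}{\sqrt n}\Big).$$

Neither the number of nodes nor the outdegrees are restricted. A nonempty $S$ contributes to (9) only if $v$ shares a parent with one of its children. Hence part (a) reduces to (1) for triangle-free networks with $b=0$.

If $b=0$ and $l=o(q^{1/8})$, part (a) determines the integral itself up to a factor $1+o(1)$. If $b=0$ and $n\ge q^4$, the error in part (b) is $O(q^{-1/8})$ per node, even when the parameters far outnumber the observations.

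The proof occupies Secs. 4.2–4.4. It shows that $\Phi$ acts like a diagonal quadratic form in a small number of Fourier coefficients of each table, and that these coefficients are nearly Gaussian.

### 4.2 Modes and a Gaussian Estimate

Put $s=\lfloor\delta k\rfloor$ and
$$L=kr^{s+1}\sum_{j\le s}\binom kj,\qquad\varepsilon=q^{-1/7},\qquad\kappa=q^{-1/4}.$$
We write $\tilde O(x)$ for a quantity bounded in absolute value by $C'L^{C'}x$, where $C'$ depends only on $r$. If $\delta$ is small and $k$ is large, $L$ is below any prescribed positive power of $q$. We make only finitely many such estimates, so we can choose $\delta$ and $k_0$ to make every hidden factor at most $q^{1/56}$. In particular, the terms $\tilde O(\varepsilon)$ are at most $q^{-1/8}$.

A *mode* is a nonzero vector $\alpha\in\mathcal X^l$. Define
$$e_\alpha(x)=\cos(2\pi\alpha\cdot x/r)+\sin(2\pi\alpha\cdot x/r).$$
These functions are orthonormal and bounded by $\sqrt2$. The $(r-1)^{|S|}$ modes with support $S$ span the space $W_S$ of functions of $x_S$ that average to zero in each coordinate of $S$.

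A mode *belongs to* $v$ if its support contains $v$ and lies in $\{v\}\cup\mathrm{pa}(v)$. It can belong only to the last node of its support. Put $o_\alpha=o(\mathrm{supp}\,\alpha)$. A mode is *active* if it belongs to a regular node or a root and $o_\alpha\ge1$.

By the overlap condition, at most $L$ active modes belong to any one node, and at most $L$ are supported in the parent set of any regular node. Hence

$$\sum_{\alpha\text{ active}}o_\alpha\le Ll.\tag{10}$$

Let $u_\alpha=\min\{o_\alpha,1/\varepsilon\}$ for active modes and $u_\alpha=0$ otherwise. Define $\Lambda_v^*$ and $\Lambda^*$ as in (9), with $\min\{o,1/\varepsilon\}$ in place of $o$. Since $\ln(o_\alpha/u_\alpha)\le\varepsilon o_\alpha$ for active modes,

$$\Lambda_v^*=\tilde O(1),\qquad0\le\Lambda-\Lambda^*\le\varepsilon Ll.\tag{11}$$

For a vector $c$ indexed by the modes belonging to $v$, put
$$H_v(c)=\frac{(r-1)q}4\sum_\alpha u_\alpha c_\alpha^2.$$
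In the scaled coordinates $\zeta=\sqrt q\,c/\sigma$, this is $\frac12\sum_\alpha\gamma u_\alpha\zeta_\alpha^2$.

For a root, we use the $r-1$ coordinates $c_\alpha=\theta(e_\alpha)$ on the simplex. They satisfy $dc=r^{r/2}\,d\theta(1)\cdots d\theta(r-1)$. If the root has active modes, then

$$\frac1V\int_{\mathbb R^{r-1}}e^{-H_v(c)}\,dc=e^{-\Lambda_v^*}.\tag{12}$$

For regular nodes, we use the following estimate.

**Lemma 4.2**

Let $\zeta=\sum_jY_j$ be a sum of independent centered vectors in $\mathbb R^N$, with $1\le N\le L+1$. Suppose that $|Y_j|\le\rho$ and that $\mathrm{Cov}\,\zeta$ is within $\rho$ of the identity in operator norm, where $\varepsilon^{7/2}\le\rho\le\varepsilon^2$. If $0\le w_i\le1/\varepsilon$ and $|a|\le1$, then
$$\mathbb E\exp\Big(a\cdot\zeta-\frac12\sum_iw_i\zeta_i^2\Big)=\prod_i(1+w_i)^{-1/2}\Big[\exp\Big(\frac12\sum_i\frac{a_i^2}{1+w_i}\Big)+\tilde O(\rho\varepsilon^{-3/2})\Big].$$

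**Proof** Let $g$ be a standard normal vector and put $z_i=a_i+\mathrm i\sqrt{w_i}\,g_i$. Dot products are bilinear. The left side equals $\mathbb E_g\mathbb E_\zeta e^{z\cdot\zeta}$, and the main term on the right equals $\mathbb E_ge^{z\cdot z/2}$. Write $\Pi=\prod_i(1+w_i)^{-1/2}$.

When $\rho|z|$ is small, Taylor's formula gives
$$\mathbb Ee^{z\cdot Y_j}=\exp\Big(\tfrac12\mathbb E(z\cdot Y_j)^2+O\big(\rho|z|\,\mathbb E|z\cdot Y_j|^2\big)\Big).$$
Multiplying over $j$, we get $\mathbb E_\zeta e^{z\cdot\zeta}=\exp\big(z\cdot z/2+O(\rho(1+|z|^3))\big)$.

On the event $|g|^2\le8N\ln q$ we have $|z|=\tilde O(\varepsilon^{-1/2})$, so the relative error is $\tilde O(\rho\varepsilon^{-3/2})$. This suffices on that event, because $\mathbb E_g|e^{z\cdot z/2}|\le e^{1/2}\Pi$.

Since $\mathbb Ee^{|g|^2/4}=2^{N/2}$, the complementary event has probability at most $2^{N/2}q^{-2N}\le\varepsilon^2\Pi$. On it we use $|\mathbb E_\zeta e^{z\cdot\zeta}|\le\mathbb Ee^{a\cdot\zeta}=O(1)$ and $|e^{z\cdot z/2}|\le e^{1/2}$. ■

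### 4.3 The Upper Bound on the Complexity

**Proposition 4.3**

For $n\ge q$, we have $\ln C_n^G\le F_n-\Lambda+\tilde O(\varepsilon l)+O(lq^{3/2}/\sqrt n)$.

**Proof** We use Lemma 2.1(b), in which $d\tau=O(lq^{3/2}/\sqrt n)$. If $n\le q^2$, the claim follows from $D\ge0$ and $\Lambda=\tilde O(l)$. Assume from now on that $n>q^2$, so that $\tau=O(q^{-1/2})$.

We first bound $D$ from below. Take a positive density $p$ and at most $L$ modes, with coefficients $c_\alpha=\langle pe_\alpha\rangle$. Let $a_\alpha$ be the point of $[-\kappa,\kappa]$ nearest to $c_\alpha$, and let $f=\sum_\alpha a_\alpha e_\alpha$. Then $|f|\le\sqrt2L\kappa\le\varepsilon$. Averaging the inequality $\ln(p(1-f))\le p(1-f)-1$ gives

$$D(p)\ge\langle\ln(1-f)\rangle+\sum_\alpha a_\alpha c_\alpha\ge\Big(\frac12-\varepsilon\Big)\sum_\alpha\min\{c_\alpha^2,\kappa^2\}.\tag{13}$$

Let $\hat c_\alpha$ be the sample mean of $e_\alpha$. For each regular node $i$, apply (13) to $\tilde p_i$ and the active modes supported in $\mathrm{pa}(i)$. Their coefficients are $\frac{1+\tau}{1+2\tau}\hat c_\alpha$. We do this for a fraction $1-\varepsilon$ of the term $D(\tilde p_i)$ and keep the rest. An active mode $\alpha$ occurs $o_\alpha\ge u_\alpha$ times, so $\sum_v\frac{d_v}2D(\tilde p_v)\ge\sum_vT_v$, where
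$$T_v=\varepsilon\frac{d_v}2D(\tilde p_v)+(1-4\varepsilon)\frac{(r-1)q}4\sum_{\alpha\text{ belonging to }v}u_\alpha\min\{\hat c_\alpha^2,\kappa^2\}.$$

The variable $T_v$ depends only on columns $1,\dots,v$. By (11), it is enough to show that for all values of the earlier columns,

$$\mathbb E_\nu\big[e^{-T_v}\mid\text{columns }1,\dots,v-1\big]\le e^{-\Lambda_v^*+\tilde O(\varepsilon)}.\tag{14}$$

This is trivial if $v$ has no active modes. Outcomes with $|\hat c_\alpha|>\kappa$ for some active mode of $v$ contribute at most $e^{-\sqrt q/8}\le\varepsilon e^{-\Lambda_v^*}$. On all other outcomes, $T_v\ge(1-4\varepsilon)H_v(\hat c)$. Two cases remain.

*Case I:* The node $v$ is a root. The possible values of $\hat c$ lie on a lattice whose cells have volume $r^{r/2}n^{-(r-1)}$. By (3) and Stirling's formula, a lattice point with all $|\hat c_\alpha|\le\kappa$ has probability $(1+O(\kappa))/V$ times this volume. Over its cell, $H_v$ varies by $O(q\kappa/(\varepsilon n))=O(\varepsilon)$. Comparing the sum with the integral (12) proves (14).

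*Case II:* The node $v$ is regular. The first term of $T_v$ is fixed by the earlier columns. If it is at least $\Lambda_v^*$, we are done. Otherwise,
$$\sum_j\big(\tilde p_v(j)-1-\ln\tilde p_v(j)\big)=\tilde O(1/\varepsilon).$$
Since $(y-1)^2\le2\max\{1,y\}(y-1-\ln y)$ and $q^{-1/2}=\varepsilon^{7/2}$, it follows that

$$\max_j\hat p_v(j)=\tilde O(1/\varepsilon),\qquad\|\hat p_v-1\|=\tilde O(\varepsilon^{5/2}).\tag{15}$$

Let $\hat\theta_j$ be the empirical distribution of column $v$ under parent configuration $j$. For the active modes of $v$,
$$\zeta_\alpha=\frac{\sqrt q\,\hat c_\alpha}\sigma=\sum_{j:\,n_{vj}>0}\frac{\hat p_v(j)}{\sigma\sqrt q}\,\hat\theta_j\big(e_\alpha(j,\cdot)\big).$$
The vector summands are independent and centered, and by (15) their norms are $\tilde O(\varepsilon^{5/2})$. By (5),
$$\mathrm{Cov}(\zeta_\alpha,\zeta_\beta)=\frac1q\sum_j\Big(\hat p_v(j)^2+O\big(\hat p_v(j)^{3/2}\sqrt{q/n}\big)\Big)\big\langle e_\alpha(j,\cdot)e_\beta(j,\cdot)\big\rangle.$$
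By (15) and orthonormality, this matrix is within $\tilde O(\varepsilon^{5/2})$ of the identity. Lemma 4.2, with $a=0$ and $w_\alpha=(1-4\varepsilon)\gamma u_\alpha$, now bounds the conditional expectation of $e^{-(1-4\varepsilon)H_v(\hat c)}$ by
$$(1+\tilde O(\varepsilon))\prod_\alpha(1+w_\alpha)^{-1/2}=e^{-\Lambda_v^*+\tilde O(\varepsilon)}.$$
This proves (14). ■

### 4.4 The Lower Bound on the Complexity

We use the Gibbs variational inequality

$$-\ln\mathbb E_\mu e^{-\Phi-\Psi_n}\le\mathrm{KL}(Q\,\|\,\mu)+\mathbb E_Q(\Phi+\Psi_n),\tag{16}$$

with a distribution $Q$ under which the tables are independent. Expectations in this subsection are under $Q$ unless marked otherwise.

Regard the table $t_v$ as a function of $v$ and its parents, and write
$$t_v=1+\xi_v,\qquad\xi_v=\sum_{\alpha\text{ belonging to }v}c_\alpha e_\alpha.$$
For regular nodes and roots, let $dQ_v=Z_v^{-1}e^{-H_v(c)}d\mu_v$, where $Z_v$ is the normalizing constant. For exceptional nodes, let $Q_v$ be $\mu_v$ conditioned on $\max|\xi_v|\le1/q$. In the latter case, $\mathrm{KL}(Q_v\|\mu_v)=O(q\ln q)$.

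**Lemma 4.4**

a) If $v$ is regular or a root, then $-\ln Z_v=\Lambda_v^*+\tilde O(\varepsilon)$.

b) Every active mode satisfies $q\,\mathbb Ec_\alpha^2=\tilde O(1/u_\alpha)$ and $\mathbb Ec_\alpha^4=O(q^{-2})$.

c) If $v$ is regular, the matrix $(\mathbb Ec_\alpha c_\beta)$, indexed by all modes belonging to $v$, is diagonal with entries at most $2/(3q)$.

d) For every node, $M_v=-\ln\min t_v$ satisfies $\mathbb EM_v^5=\tilde O(1)$.

**Proof** Let $v$ be regular and let $\alpha$ belong to $v$. Form the vector $\zeta=\sqrt q\,c/\sigma$ from $\alpha$ and the active modes of $v$. Under $\mu_v$ it has identity covariance, and it is a sum of $q$ independent centered vectors of norm $\tilde O(\varepsilon^{7/2})$, one for each row. Lemma 4.2 gives part (a), and also
$$\mathbb E\cosh(y\zeta_\alpha)=\exp\frac{y^2}{2(1+\gamma u_\alpha)}+\tilde O(\varepsilon^2),\qquad0\le y\le1.$$
Taking $y=1$ gives $\mathbb E\zeta_\alpha^4=O(1)$. Taking $y=\sqrt\varepsilon$ gives $\mathbb E\zeta_\alpha^2\le(1+\gamma u_\alpha)^{-1}+\tilde O(\varepsilon)$. This proves part (b) for regular nodes. Since $\sigma^2\le1/2$, it also proves the bound in part (c).

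The distribution $Q_v$ is invariant under separate permutations of the alphabets of $v$ and of each parent. The spaces $W_S$ are pairwise inequivalent, absolutely irreducible representations of this group. By Schur's lemma, the second moment matrix is scalar on each of them and has no cross terms. This completes part (c).

For a root without active modes, $Z_v=1$. For a root with active modes, the density of $c$ under $\mu_v$ is $V^{-1}\prod_xt_v(x)^{-1/2}$, which is $(1+O(\kappa))/V$ on $|c|\le\kappa$. Outside this ball, $e^{-H_v}\le e^{-\sqrt q/4}$, which is negligible. Parts (a) and (b) follow from (12) and the Gaussian moments.

Finally, $\mu_v(M_v>y)=O(qe^{-y/2})$ by a union bound over the entries of the table. For regular nodes and roots, $dQ_v/d\mu_v\le1/Z_v=e^{\tilde O(1)}$, and part (d) follows by integrating the tail. For exceptional nodes, $M_v\le\ln2$. ■

The density of a parent set is a polynomial in the tables of all its ancestors. The next lemma shows that under $Q$ it is nearly linear, however deep the network is.

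**Lemma 4.5**

Let $A$ be the parent set of a regular node, and let $\ell_A=\sum c_\alpha e_\alpha$, summed over the active modes supported in $A$. Then
$$\mathbb E\|p_A-1-\ell_A\|^2=\tilde O(q^{-2}).$$

**Proof** We consider sets $B$ in which every element is a parent of some regular node. Put $m(B)=\mathbb E\|p_B\|^2$, so that $m(\emptyset)=1$.

Let $v$ be the last node of $B$, and let $B'=B\setminus\{v\}$ and $B^+=B'\cup\mathrm{pa}(v)$. Since $p_{B^+\cup\{v\}}=p_{B^+}t_v$,
$$p_B=p_{B'}+y_B,\qquad y_B=\langle p_{B^+}\xi_v\mid x_B\rangle.$$
The function $y_B$ averages to zero in $x_v$, so $m(B)=m(B')+\mathbb E\|y_B\|^2$.

If $v$ is exceptional, then $|y_B|\le p_{B'}/q$, and so $\mathbb E\|y_B\|^2\le q^{-2}m(B')$. If $v$ is a root, then $y_B=p_{B'}\xi_v$, and Lemma 4.4(b) gives $\mathbb E\|y_B\|^2=\tilde O(1/q)\,m(B')$.

If $v$ is regular, put $K=(2r+1)/3<r$. Every function $f$ of $x_{B^+}$ that is determined by the earlier tables satisfies

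$$\mathbb E\|\langle f\xi_v\mid x_B\rangle\|^2\le(K-1)\,r^{-|\mathrm{pa}(v)\setminus B|}\,\mathbb E\|f\|^2.\tag{17}$$

To see this, fix $f$ and first draw the table from $\mu_v$. For each $x_B$, the average then runs over $r^{|\mathrm{pa}(v)\setminus B|}$ independent centered entries of $\xi_v$, each of variance $(r-1)\sigma^2$. This gives equality in (17) with $(r-1)\sigma^2$ in place of $K-1$. By Lemma 4.4(c), passing to $Q_v$ multiplies the expectation of any nonnegative quadratic form by at most $2/(3\sigma^2)$. This proves (17).

Induction on the last node now gives the crude bound

$$m(B)\le K^{|B|}.\tag{18}$$

Indeed, for regular $v$ we get $m(B)\le K^{|B|-1}\big(1+(K-1)(K/r)^{|\mathrm{pa}(v)\setminus B|}\big)$, and the other two cases are immediate.

We improve (18) by using the overlap condition. Say that $B$ has *level* $h$ if it is covered by the parent sets of at most $h$ regular nodes, each of which comes after all of $B$. Subsets of such a set also have level $h$. Let $m_h$ be the maximum of $m(B)$ over sets of level $h$.

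If $B$ has level $h$ and its last node $v$ is regular, then $|\mathrm{pa}(v)\cap B|\le hs$, and $B^+$ has level $h+1$. Fix $h_0=h_0(r)$ with $(K/r)^{h_0}\le r^{-3}$. Summing the increments of $m$ over the at most $hk$ nodes of $B$ gives
$$m_h\le1+\tilde O(1/q)\,m_{h+1}\qquad(h<h_0).$$
By (18), $m_{h_0}\le K^{h_0k}\le q^{h_0-3}$. Applying the recursion $h_0-2$ times, we obtain

$$m_1\le m_2=1+\tilde O(1/q).\tag{19}$$

Now $p_A-1$ is the sum of $y_B$ over the $k$ nonempty initial segments $B$ of $A$. If the last node $v$ of $B$ is exceptional, then $\mathbb E\|y_B\|^2=O(q^{-2})$. Otherwise, write
$$y_B=\langle\xi_v\mid x_B\rangle+\langle(p_{B^+}-1)\xi_v\mid x_B\rangle.$$
The first terms add up to $\ell_A$. By (19), $\mathbb E\|p_{B^+}-1\|^2=\tilde O(1/q)$. Each second term therefore has mean square $\tilde O(q^{-2})$, by (17) for regular nodes and by Lemma 4.4(b) for roots. ■

**Proposition 4.6**

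We have $-\ln\mathbb E_\mu e^{-\Phi-\Psi_n}\le\Lambda+\tilde O(\varepsilon l+bq)+O(lq^2/n)$.

**Proof** Let $A$ be the parent set of a regular node. Lemma 4.4(b) gives $\mathbb E\|\ell_A\|^2=\tilde O(1/q)$ and $\mathbb E\langle\ell_A^4\rangle=\tilde O(q^{-2})$. With Lemma 4.5, this yields
$$\mathbb E\|p_A-1\|^2\le\mathbb E\|\ell_A\|^2+\tilde O(q^{-3/2}).$$

Draw the tables from $Q$ and $x$ uniformly, and let $\mathcal E$ be the event $p_A(x)<1-\varepsilon$. Markov's inequality, applied to $\ell_A^4$ and to $(p_A-1-\ell_A)^2$, gives
$$\Pr(\mathcal E)=\tilde O(q^{-2}\varepsilon^{-4})=\tilde O(q^{-10/7}).$$

Outside $\mathcal E$, we have $p_A-1-\ln p_A\le(\frac12+O(\varepsilon))(p_A-1)^2$. On $\mathcal E$, the same quantity is at most $\sum_{v\in A}M_v$, because the chain rule gives $p_A\ge\prod_{v\in A}\min t_v$. By Hölder's inequality and Lemma 4.4(d), the event $\mathcal E$ contributes $\tilde O(\Pr(\mathcal E)^{4/5})=\tilde O(\varepsilon/q)$. Hence

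$$\mathbb ED(p_A)\le\tfrac12\mathbb E\|\ell_A\|^2+\tilde O(\varepsilon/q).\tag{20}$$

For the parent set of an exceptional node, we use only $\mathbb ED(p_A)\le\sum_{v\in A}\mathbb EM_v=\tilde O(1)$. Summing over the nodes,
$$\mathbb E\Phi\le\frac{(r-1)q}4\sum_{\alpha\text{ active}}o_\alpha\mathbb Ec_\alpha^2+\tilde O(\varepsilon l+bq).$$
The definition of $Q$ and Lemma 4.4(a) give
$$\mathrm{KL}(Q\,\|\,\mu)=\Lambda^*-\frac{(r-1)q}4\sum_{\alpha\text{ active}}u_\alpha\mathbb Ec_\alpha^2+\tilde O(\varepsilon l+bq).$$

The two sums cancel except for modes with $o_\alpha>u_\alpha=1/\varepsilon$. For these, Lemma 4.4(b) gives $q\,\mathbb Ec_\alpha^2=\tilde O(\varepsilon)$. By (10), their total contribution is $\tilde O(\varepsilon l)$.

Finally, a regular node contributes at most $a_0q\,(2q/n+\Pr(\mathcal E))=O(q^2/n)+\tilde O(\varepsilon)$ to $\mathbb E\Psi_n$. A root contributes $O(1/n)$, and an exceptional node contributes $O(q)$. Inserting these bounds in (16) proves the proposition. ■

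**Proof of Theorem 4.1** By Lemma 2.1(a),
$$\ln\mathbb E_\mu e^{-\Phi-\Psi_n}\le\ln C_n^G-F_n.$$
Proposition 4.6 bounds the left side from below, and Proposition 4.3 bounds the right side from above. Since $q^2/n\le q^{3/2}/\sqrt n$, both sides equal
$$-\Lambda+O\big(lq^{-1/8}+bq^2+lq^{3/2}/\sqrt n\big).$$
This proves part (b). As $n\to\infty$, $\Psi_n$ decreases to zero almost surely, so the left side tends to $-\Delta(G)$. Part (a) now follows from (2). ■

### 4.5 Random Networks

The overlap condition holds in typical networks.

**Corollary 4.7**

Fix $r$, let $C_1=\lceil2^{3/\delta}\rceil$, and let $k$ be sufficiently large. Let the first $C_1k$ nodes have arbitrary parent sets of size at most $k$. Let each later node independently choose a uniformly random set of $k$ predecessors as its parents.

a) For every $l$, with probability at least $1-2^{-k}$, all the later nodes can be taken to be regular. Then $b\le C_1k$, and $b=0$ if the initial nodes are roots.

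b) For fixed $k$, with probability tending to one as $l\to\infty$,
$$\Big|\ln\mathrm{FII}(G)-U(G)+\frac{r-1}2\sum_v\ln\big(1+\gamma\,\mathrm{out}(v)\big)\Big|\le2Clq^{-1/8}.$$

**Proof** Let $m_0\ge C_1k$. The probability that two nodes beyond $m_0$ share more than $\delta k$ parents is at most
$$\sum_{m\ge m_0}m\,2^k(k/m)^{\delta k}\le2^kk^3(k/m_0)^{\delta k-3}.$$
Taking $m_0=C_1k$ proves part (a).

For part (b), take $m_0=\lceil\sqrt l\rceil$ and let the regular nodes be those beyond $m_0$. The first $m_0$ nodes contribute $o(l)$ to $\Lambda$, to $bq^2$ and to the displayed sum. Every later node satisfies $o(\{v\})=\mathrm{out}(v)$. The parent set of a regular node $i$ contains at most $k^3/(i-1)$ arcs in expectation. Hence the terms of (9) with nonempty $S$ have expected total $O(qk^3\ln l)=o(l)$. The claim follows from Markov's inequality and Theorem 4.1(a). ■

## §5 Stars and Chains

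The results above concern orders of magnitude or large indegrees. In this section, we show that stars are also more complex than chains in small networks, including the two extreme networks of the first structural experiment of Zou and Roos.

### 5.1 An Exact Comparison

In a *$k$-tree*, the first $k$ nodes form a complete DAG, and every later node has $k$ pairwise adjacent parents. All $k$-trees on $l$ nodes have the same indegrees. Examples are the $k$th order Markov chain and the *$k$-star*, in which every later node has parents $1,\dots,k$. For $k=1$, the following inequality is a case of Sidorenko's theorem that stars maximize homomorphism counts among trees.[9]

**Proposition 5.1**

For all $r\ge2$, $k\ge1$, $l\ge k+2$ and $n\ge1$, the $k$-star maximizes $C_n^G$ among $k$-trees on $l$ nodes. For $n\ge2$, the maximum is attained only if nodes $k+2,\dots,l$ all have the same parents.

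**Proof** Let $\hat P(x_S)$ be the maximized likelihood of the columns $S$ under the saturated model. For $|S|=k$ and $v\notin S$, define
$$f(x_S)=\sum_{x_v}\frac{\hat P(x_{S\cup\{v\}})}{\hat P(x_S)}=\prod_jR_{n_j},$$
where $n_j$ are the counts of the configurations of $S$. Let $Z=\sum_{x_S}\hat P(x_S)f(x_S)$.

Draw the first $k$ columns from $\nu_0=\hat Pf/Z$, and draw each later column as in factorized NML. Call the resulting distribution $\nu'$. If the parents of $v$ have distribution $\nu_0$, then $v$ and its parents together have distribution $\hat P/Z$. This is symmetric in the $k+1$ columns, so any $k$ of them again have distribution $\nu_0$. Every set of pairwise adjacent nodes consists of its last node and some parents of that node. By induction, every parent set of size $k$ has distribution $\nu_0$.

The maximized likelihood under $G$ equals $Z\,\nu'(x)\prod_{v>k+1}f(x_{\mathrm{pa}(v)})$. Hölder's inequality gives
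$$C_n^G=Z\,\mathbb E_{\nu'}\prod_{v>k+1}f(x_{\mathrm{pa}(v)})\le Z\,\mathbb E_{\nu_0}f^{\,l-k-1},$$
with equality for the $k$-star.

Equality requires all the factors to agree on every data set. Suppose that two of the parent sets, $S$ and $S'$, differ. Take data that are constant except for one entry in a column of $S\setminus S'$. Then $f(x_S)=rR_{n-1}$ and $f(x_{S'})=R_n$. Appending a letter cannot increase a maximized likelihood, and for $n\ge2$ it sometimes decreases it. Hence $R_n<rR_{n-1}$, and the inequality is strict. ■

### 5.2 The Five-Star and the Five-Chain

Set 1 of Zou and Roos[14] consists of eight networks with $r=4$, each with five roots and eight groups of five nodes of indegree five. The roots feed one group in the "five-chain" and all eight groups in the "five-star". The reported values of $\log_2\mathrm{FII}$ for these two networks are $-534{,}800$ and $-901{,}600$.

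All eight networks have $U(G)\approx-479{,}093$ bits. For the five-star, $\Phi$ is a sum of independent root terms, so (6) gives $\Delta=5\psi(122880)\approx116$ bits. Therefore
$$\log_2\mathrm{FII}(\text{five-star})\approx-479{,}209,$$
which exceeds the reported estimate by more than 400,000 bits.

The five-chain has a strictly larger deficit. To see this, integrate out the tables as in the proof of Theorem 3.1. The roots contribute exactly $5\psi(15360)$, which is about $15.6$ nats less than in the five-star.

For the 35 other nodes that have children, we sharpen the bound on (7). The product formula for $J_0$ gives $|J_0(x)|\le e^{-x^2/4}$ up to its first zero, and $|J_0|<0.41$ beyond it. Hence
$$\prod_j|J_0(x_j)|\le0.41+0.59\exp\Big(-\sum_jx_j^2/4\Big).$$
Here $w/(rm)=15/4$, so (7) is at most $0.41+0.59\,(23/8)^{-1/2}<0.76$ for each of the two pairs of letters. These nodes thus add at least $-70\ln0.76>19$ nats. The reported order of the two networks is therefore reversed.

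The following comparison suggests what the simulations measured. For $r=4$, a row satisfies $\mathbb E_\mu D(t)=1$. Each group fed by the roots thus adds $38{,}400$ nats, or about $55{,}400$ bits, to $\mathbb E_\mu\Phi$. Table 1 subtracts these amounts from $U(G)$.

**Table 1** Reported estimates for Set 1, and $U(G)$ minus the mean contribution to $\Phi$ of the groups fed by the roots, in thousands of bits

| Groups fed by the roots | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Reported[14] | −535 | −598 | −657 | −710 | −756 | −837 | −862 | −902 |
| $U$ minus mean contribution | −534 | −590 | −645 | −701 | −756 | −811 | −867 | −922 |

The rows agree to about 3%. This indicates that the 100 draws used for each estimate captured typical values of $\Phi$. The integral is instead dominated by rare parameter values for which the roots are almost uniform.

## §6 Conclusions

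We have proved two forms of the outdegree conjecture: *i*) for a fixed alphabet and bounded indegree, the structural part of $\ln\mathrm{FII}$ is of order $-\sum_v\ln(1+\mathrm{out}(v))$; *ii*) for a large common indegree and small overlaps, it is given by the closed form (9), with an exponentially small error per node. The same formula describes the NML complexity once $n\ge r^{4k}$, whatever the number of nodes. Since the logarithm is concave, each additional child of a node removes less complexity than the one before, which is why large stars are more complex than chains.

The constants in Theorem 4.1 have not been optimized, and the theorem gives no numerical guarantee for small indegrees. It remains open to find equally precise formulas for heavily overlapping parent sets, as in Markov chains, and for sample sizes comparable to the size of a single table.
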